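# A Complexity Trichotomy for the Canadian Traveler Problem with Dependencies on Disjoint Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastic *Canadian Traveler Problem* (CTP), an agent must reach a target at minimum expected cost, and learns whether an edge is blocked only on arriving at one of its endpoints. On disjoint path graphs with independent edges, an optimal policy can be found in polynomial time. In this work we classify CTP with dependencies on disjoint path graphs, for every subgraph-closed restriction on the moral graph of the Bayesian network.

First, we show that a single pair of dependent edges makes the problem PSPACE-complete, when numbers are written in binary. With independent edges, a single useful sensing action or a single edge joining two paths has the same effect. Second, we show that the optimal cost is NP-hard to approximate within any constant, even if the dependent edges come in mutually independent pairs. Third, we give a polynomial-time policy with approximation ratio $O(\nu)$ for moral graphs whose matching number is at most a fixed $\nu\ge1$. These results leave exactly three cases: tractable, intractable but approximable within a constant, and not approximable within any constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

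# 1 Introduction

Many efficient methods for planning under uncertainty rely on the unknowns being independent. Think of a courier choosing among several roads out of a valley. Two of the roads cross the same river, so a flooded bridge on one is evidence about the other. One would hope that so little dependence adds only a little difficulty.

The *Canadian Traveler Problem* (CTP) [14] models such a situation. An agent walks from $s$ to $t$ in a known weighted graph whose edges are blocked at random, and seeks to minimize its expected travel cost. The problem is PSPACE-complete in general [8]. It is polynomial when the graph consists of disjoint $s$–$t$ paths and the edges are independent [2].

Zarchy [18] began the classification of *CTP with dependencies* (Dep-CTP), where a Bayesian network governs the blockages. That work shows that Dep-CTP is NP-hard on disjoint paths, using a network that encodes a whole Boolean formula. Fried, Shimony, Benbassat and Wenner [8, Section 5] observe that this network is essentially unrestricted, and raise the question of restricted network topologies. In particular, is planning still hard when inference is trivial?

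In this work we answer the question for all subgraph-closed restrictions. The *dependency graph* of an instance is the moral graph of its Bayesian network.

**Theorem 1.1.** *Let $\mathcal C$ be a nonempty class of graphs, closed under taking subgraphs and adding isolated vertices. Consider Dep-CTP on disjoint path graphs, with dependency graph in $\mathcal C$ and numbers written in binary.*

1. *If no graph in $\mathcal C$ has an edge, there is an optimal polynomial-time policy.*
2. *If some graph in $\mathcal C$ has an edge, and all matchings in graphs of $\mathcal C$ have at most $\nu$ edges, then the decision problem is PSPACE-complete, and there is a polynomial-time policy with approximation ratio $500\nu$.*
3. *Otherwise, the decision problem is PSPACE-complete, and the optimal cost is NP-hard to approximate within any constant. No polynomial-time policy has a constant ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

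Case 1 is the result of [2]. Cases 2 and 3 are proved here. Both hardness proofs use networks whose components have at most two variables, so the difficulty lies entirely in planning.

Chapter 2 gives definitions and reviews related work. Chapter 3 proves the hardness results, including those for one sensing action and one crossing edge. Chapter 4 presents the approximation algorithm and completes the proof of Theorem 1.1. Chapter 5 summarizes the results and lists open problems.

# 2 Background

## 2.1 The Canadian Traveler Problem with Dependencies

An instance consists of an undirected graph with nonnegative rational weights, vertices $s$ and $t$, and a Bayesian network with one binary variable (open or blocked) per edge. The conditional probability tables are explicit, and probabilities $0$ and $1$ are allowed. An edge that is always open is called *sure*. We assume that some $s$–$t$ path consists of sure edges.

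The edge states are drawn once. At each vertex it visits, the agent sees the states of the incident edges. It pays the weight of an edge at every traversal. In *basic CTP* the edges are independent. *CTP with sensing* adds actions that reveal an edge $e$ from a vertex $v$ at a cost $SC(v,e)$. A *disjoint path graph* is a union of internally vertex-disjoint $s$–$t$ paths.

We write $C^*$ for the optimal expected cost, which a deterministic policy attains. The *decision problem* asks whether $C^*$ is at most a given rational number. A *polynomial-time policy* is a deterministic algorithm that receives the instance and chooses the moves online, in polynomial total time.

All the decision problems above are in PSPACE. An optimal policy makes at most one observation per edge, and follows shortest known open routes between observations. Its decision tree can therefore be evaluated depth first, with each probability computed by summing over all edge states.

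## 2.2 Dependency Graphs

The dependency graph has a vertex for each variable. Two variables are adjacent if they appear in a common probability table. We name two subclasses of Dep-CTP on disjoint path graphs.

**Definition 2.1.** In *CTP-ARC-DEP* the Bayesian network has exactly one arc. In *CTP-PAIR-DEP* every variable is incident to at most one arc.

Apart from isolated vertices, their dependency graphs are a single edge and a matching, respectively.

## 2.3 Problems Used in the Reductions

A *subset-sum game* has $N$ rounds and a counter $y_0=0$. In round $i$, an adversary chooses $\xi_i\in\{-1,1\}$ and a player then chooses $b_i\in\{0,1\}$. The counter becomes $y_i=y_{i-1}+a(i,\xi_i,b_i)$, for given integers $a(i,\xi,b)$. The player wins if $y_N=0$.

**Fact 2.2** ([17], [5, Lemma 2]). *Deciding whether the player has a winning strategy is PSPACE-complete.*

To obtain this form from [5], add the two numbers chosen in each round and subtract the target in round 1.

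A *Label Cover* instance is a biregular bipartite graph $(U,V,E)$ with a map $\pi_{uv}:\Sigma_1\to\Sigma_2$ on each edge. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$.

**Fact 2.3** ([1, 15]; see [6] for regularity). *For every $\gamma>0$ there are fixed alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a $\gamma$ fraction of the edges.*

## 2.4 Related Work

### 2.4.1 Disjoint Path Graphs

Bnaya, Felner and Shimony [2] solve the independent case by showing that the agent may commit to one path until it finds that path blocked. Zarchy [18] extends this to arcs that stay within a path and point toward $t$. That restriction concerns where the variables lie on the roads, whereas ours concerns only the network. Every arc in our reductions joins two different paths.

Fried et al. [8] prove that CTP with sensing is NP-hard on disjoint paths. They also note that one edge between two paths invalidates the commitment argument. Theorem 3.6 gives PSPACE-completeness in both situations.

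### 2.4.2 Search with Correlations

Chawla, Gergatsouli, McMahan and Tzamos [3] study the related Pandora's box problem. They obtain a logarithmic ratio for explicitly listed scenarios. For a fixed mixture of product distributions they obtain a constant ratio, under a separation assumption. Chapter 4 needs no separation, and allows a path to be partly explored and later revisited.

### 2.4.3 Proof Techniques

Encoding a quantified problem in the digits of numbers is familiar from stochastic knapsack [4]. Section 3.3 uses Zarchy's device of copying an edge onto a dead-end path [18]. It also replaces Label Cover vertices by tuples, in the spirit of fortification [13].

The algorithm of Chapter 4 rewards information, as information-directed sampling does [16]. Its analysis uses a form of the subadditivity of Hellinger distance for adaptive experiments [7, 10], which we prove directly.

# 3 Theoretical Analysis of Dep-CTP

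## 3.1 CTP-ARC-DEP

**Theorem 3.1.** *CTP-ARC-DEP is PSPACE-complete, even when every path has at most four edges. It has no optimal polynomial-time policy unless $\mathrm P=\mathrm{PSPACE}$.*

**Proof outline.** By reduction from subset-sum games. The two dependent edges give the agent a choice between a safer route and a riskier one. The better choice depends on the cost of falling back on the other paths, so the agent inspects those paths first. We isolate this as an *inspection game*, show that it is PSPACE-hard, and then build it from disjoint paths.

**Proof.** We first define the intermediate problem.

**Definition 3.2.** An *inspection game* has a position $x$, initially $1$, and finitely many *tests*. Each test can be used once, at a positive cost, and adds to $x$ an independent two-valued random variable of mean zero. The player uses tests adaptively, then stops and receives $\max(0,-x)$. The *value* of a policy is its expected payoff minus its expected cost.

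Fix a subset-sum game, and let $Y=1+\sum_i\max_{\xi,b}|a(i,\xi,b)|$. For $1\le i\le N$, set

$$\lambda=\frac1{10^5\,2^N N^2Y^2},\qquad \delta_i=\lambda^i,\qquad \theta_i=\lambda^{(N+1)i},\qquad e_i=\frac{\theta_i\delta_i}{100}.$$

Also set $\theta_{N+1}=0$ and

$$g=\theta_N^2\delta_N,\qquad \sigma=\lambda g,\qquad \Gamma=\sigma^2 2^{-N}/4.$$

All these numbers have polynomial length. Define the affine functions

$$L_i(x)=\theta_i\bigl(1-4(x-i)\bigr),\qquad \ell_{i,\xi}(x)=L_i(x)+\theta_i\xi(x-i)-\theta_i\delta_i/2,$$

so that $L_{N+1}=0$. For every $x$,

$$\frac12\sum_{\xi=\pm1}\ell_{i,\xi}(x+\xi\delta_i)-\frac{\theta_i\delta_i}{2}=L_i(x).\tag{3.1}$$

Round $i$ contributes five tests. The first is *coin $i$*. It costs $\theta_i\delta_i/2$ and adds $\xi_i\delta_i$, where $\xi_i$ is a uniform sign.

The other four are the *steps* $J=(i,\xi,b)$. Writing $a=a(i,\xi,b)$, define

$$u_J=1-\xi\delta_i+\sigma a,\qquad q_J=\frac{(4-\xi)\theta_i+2\sigma a-4\theta_{i+1}}{1-4\theta_{i+1}}\in[2\theta_i,6\theta_i],$$

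and define $R_J$ by

$$R_J(x)+(1-q_J)L_{i+1}(x+u_J)=\ell_{i,\xi}(x)-2\sigma a(x-i-\xi\delta_i)-\sigma^2a^2.\tag{3.2}$$

The choice of $q_J$ makes $R_J$ affine with slope $-q_J$. Step $J$ adds $u_J$ with probability $1-q_J$. Otherwise it *jumps*, adding $-u_J(1-q_J)/q_J$. Its cost is $u_J(1-q_J)-R_J(0)$.

Until a jump occurs, $x$ stays in $(0,6N]$. On $[0,6N]$ we have $|R_J|\le33N\theta_i$, so all costs are positive. After a jump $x<-6N$, and the remaining tests cannot make $x$ positive. The payoff is then linear in $x$, so it is optimal to stop.

The expected payoff from a jump, less the cost of the step, equals $R_J(x)$. We may therefore use the following equivalent rules:

- Step $J$ earns the *reward* $R_J(x)$. It then ends the game with probability $q_J$, and otherwise adds $u_J$ to $x$.
- Coins act as before, and stopping earns $0$.

We say that play is *in round $i$* when the steps used so far are one from each of the rounds $1,\dots,i-1$. The *prescribed move* in round $i\le N$ is to toss coin $i$ if it is unused, and otherwise to take either of the steps $(i,\xi_i,b)$. In round $N+1$ it is to stop.

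**Lemma 3.3.** *After any sequence of prescribed moves, every non-prescribed move is worse than the best move by at least $g/2$.*

*Proof.* We first replace $\sigma$ by $0$ in the definition of the steps, and prove a margin of $g$. The two choices of $b$ then give identical tests. Since $\theta_{i+1}\le\lambda\theta_i\delta_i$, the following hold on $[0,6N]$:

- (a) For $J=(i,\xi,b)$, we have $|R_J-\ell_{i,\xi}|\le25N\theta_{i+1}\le e_i$.
- (b) All steps of rounds after $i$ together earn at most $134N\theta_{i+1}\le e_i$.
- (c) A step of round $k$ earns at most $-\theta_k$ when $x\ge k+0.9$.

Call a state in round $i$ *regular* if coins $1,\dots,i-1$ are used and $x=i+\sum_k\xi_k\delta_k$, where the sum is over the used coins $k\ge i$. Prescribed moves preserve regularity, and so does tossing any coin. We prove the margin at all regular states, by induction on the number of unused tests. For $i=N+1$ it follows from (c).

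Let $i\le N$. After any further step, $x\ge i+0.9$ for the rest of the game. By (b) and (c), the optimal continuation after that step is worth between $0$ and $e_i$.

Consequently, if coin $i$ is used, the prescribed move is worth at least $\ell_{i,\xi_i}(x)-e_i$. If it is unused, the prescribed move is worth at least $L_i(x)-e_i$, by (3.1). Both bounds exceed $\theta_i/2$. There are four kinds of other moves.

1. *Stopping, or taking a step of another round.* This is worth at most $2e_i$.
2. *Taking a step of round $i$ before coin $i$.* Here $|x-i|\le\delta_i/10$, so this is worth at most $L_i(x)-0.4\theta_i\delta_i+2e_i$.
3. *Taking a step $(i,-\xi_i,b)$ after coin $i$.* Here $\xi_i(x-i)\ge0.9\delta_i$, so this is worth at most $\ell_{i,\xi_i}(x)-1.8\theta_i\delta_i+2e_i$.
4. *Tossing a coin $k>i$.* By induction, prescribed play is optimal afterwards. Compare this with prescribed play from the present state. Before round $k$ both use the same other tests, at positions that differ by the independent mean-zero term $\xi_k\delta_k$. Rewards are affine, so their expectations agree. Once coin $k$ has been tossed in both plays, they coincide. However, the early toss is paid for with probability $1$, rather than with probability at most $1-2\theta_i$. It therefore loses at least $\theta_i\theta_k\delta_k$.

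In each case the loss is at least $g$.

Now restore $\sigma=\lambda g$. Along any fixed sequence of tests and coin outcomes, each $q_J$ changes by at most $3\sigma Y$, and $x$ changes by at most $4N\sigma Y$. Each reward changes by at most $18N\sigma Y$, and each probability of surviving to a given test by at most $12N\sigma Y$.

There are at most $5N$ rewards and coin costs, each of absolute value at most $1$. Hence the value of every continuation policy changes by at most $150N^2Y\sigma<g/4$. A margin of $g/2$ remains. ∎

A policy that makes only prescribed moves defines a strategy in the subset-sum game: it answers $\xi_1,\dots,\xi_i$ with $b_i$.

**Lemma 3.4.** *A prescribed policy with a winning strategy has value at least $\theta_1-\Gamma$. Every other deterministic policy has value at most $\theta_1-3\Gamma$.*

*Proof.* Under prescribed play, round $i$ starts at $x=i+\sigma y_{i-1}$. When its step is taken, the last two terms of (3.2) equal $\sigma^2(y_{i-1}^2-y_i^2)$. Applying (3.1) and (3.2) round by round shows that the value is

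$$L_1(1)+\sigma^2\,\mathbb E\sum_{i=1}^N S_i\,(y_{i-1}^2-y_i^2).$$

The expectation is over uniform signs, and $S_i$ is the product of the factors $1-q_J$ of the steps before round $i$.

We have $1-7\theta_1\le S_i\le1$ and $7\theta_1NY^2\le2^{-N}/4$. So the value is within $\Gamma$ of $\theta_1-\sigma^2\mathbb E[y_N^2]$. A winning strategy has $\mathbb E[y_N^2]=0$, and any other has $\mathbb E[y_N^2]\ge2^{-N}$. This proves the lemma for prescribed policies.

By Lemma 3.3 some prescribed policy is optimal, so the optimum is at most $\theta_1+\Gamma$. Any non-prescribed policy first deviates at a history of probability at least $2^{-N}/2$. It thus falls short of the optimum by at least $g2^{-N}/4\ge4\Gamma$. ∎

We now construct the graph. For each test $j$, let $c_j$ be its cost, and write its increment as $-(1-\pi_j)h_j$ with probability $\pi_j$ and $\pi_jh_j$ otherwise, where $h_j>0$. Set

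$$Z=1+\sum_j(h_j+c_j),\qquad \eta=\frac{\Gamma}{1000Z^2},\qquad \varepsilon_j=2\eta h_j,$$

$$F_0=2-\eta\Bigl(1+\sum_j\pi_jh_j\Bigr).$$

The graph has a sure *default path* of weight $2$. For each test $j$ it has a *side path* with the following edges, listed from $s$.

| Edge | Weight | Probability of being open |
|---|---|---|
| first | $\eta^2c_j/2$ | $1$ |
| second (the *gate*) | $0$ | $\pi_j$ |
| third | $3\varepsilon_j/4$ | $1$ |
| fourth | $0$ | $\varepsilon_j$ |

Finally, there is a *gadget* made of two paths.

- Path $A$ has a sure edge of weight $1/(1+2\eta)$, followed by an edge $e_A$ of weight $0$. The edge $e_A$ is blocked with probability $2\eta$.
- Path $B$ has a sure edge of weight $(1+\eta F_0)/(1+\eta)\ge1$, followed by an edge $e_B$ of weight $0$. If $e_A$ is open then so is $e_B$. Otherwise $e_B$ is blocked with probability $1/2$.

The only arc of the network is $e_A\to e_B$.

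To *inspect* side path $j$ is to look at its gate and return to $s$, at cost $\eta^2c_j$. After some inspections, let $p_j\in\{0,\pi_j,1\}$ be the conditional probability that gate $j$ is open. Then $x=1+\sum_j(\pi_j-p_j)h_j$ evolves exactly as the position in the inspection game.

Let $F\le2$ be the optimal remaining cost from $s$ if the gadget is deleted.

**Lemma 3.5.** *After any sequence of inspections, $|F-(F_0+\eta x)|\le5\eta^2Z^2$.*

*Proof.* Note that $F_0+\eta x=2-\frac12\sum_jp_j\varepsilon_j$. Trying all side paths and then the default path costs at most

$$\sum_j\Bigl(\eta^2c_j+\tfrac32p_j\varepsilon_j\Bigr)+2\prod_j(1-p_j\varepsilon_j)\le2-\tfrac12\sum_jp_j\varepsilon_j+5\eta^2Z^2.$$

For the lower bound, reveal all gates and make the first edges free. An attempt on a path with an open gate succeeds with probability $\varepsilon_j$. Its expected cost is $2\varepsilon_j-(\frac12\varepsilon_j+\frac34\varepsilon_j^2)$. The default path costs twice its success probability. Exactly one attempt succeeds, so summing over attempts gives $F\ge2-\sum_jp_j(\frac12\varepsilon_j+\frac34\varepsilon_j^2)$. ∎

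Once an attempt on the gadget fails, the gadget is of no further use. If $B$ fails, then $A$ is known to be blocked. If $A$ fails, a later attempt on $B$ costs at least $\frac32+\frac12F'>F'$, where $F'\le2$ is the optimal cost without the gadget at that time.

So trying $A$ costs $1+2\eta F$ in total, and trying $B$ costs $1+\eta F_0+\eta F$. The best cost of entering the gadget therefore has the form

$$\varphi(F)=\kappa_0+\kappa_1F+\eta\min(0,F-F_0)\le1.01,\qquad 0\le\kappa_1\le\eta,\tag{3.3}$$

here with $\kappa_0=1+\eta F_0$ and $\kappa_1=\eta$.

We claim that an optimal policy only inspects before it enters the gadget. The default path is excluded by (3.3). Suppose that the agent stands at an open gate $j$, and let $T\le1.02$ be the cost of turning back and continuing optimally.

Knowing that the fourth edge is blocked cannot reduce this cost. That edge is independent of the others, so the agent could always behave as if it were blocked. Hence crossing the third edge costs at least

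$$(2-\varepsilon_j)\tfrac34\varepsilon_j+(1-\varepsilon_j)T\ge T+(1.4-T)\varepsilon_j>T.$$

This proves the claim.

Consider a policy that inspects according to an inspection policy of value $v$, and then enters the gadget optimally. Its final position satisfies $\mathbb E[x]=1$, because $x$ is a martingale. The function $\varphi$ is $2\eta$-Lipschitz. By Lemma 3.5, the policy's cost is within $10\eta^3Z^2=\eta^2\Gamma/100$ of

$$\kappa-\eta^2v,\qquad\text{where }\kappa=\kappa_0+\kappa_1(F_0+\eta).$$

By Lemma 3.4, the player wins the subset-sum game if and only if $C^*\le\kappa-\eta^2(\theta_1-2\Gamma)$. This proves PSPACE-completeness.

Finally, suppose that an optimal polynomial-time policy exists. If the player can win, the same estimates show that this policy plays a winning strategy on all runs without jumps. Given $\xi_1,\dots,\xi_N$, we can simulate it and check that it makes prescribed moves and ends with $y_N=0$.

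The player can win exactly when this check passes for all sign sequences, so $\mathrm{PSPACE}=\mathrm{coNP}$. When the numbers do not depend on $\xi$, one simulation decides the game. This case contains Subset Sum, so $\mathrm P=\mathrm{NP}$. Hence $\mathrm P=\mathrm{PSPACE}$. ∎

## 3.2 CTP with One Sensing Action or One Crossing Edge

**Theorem 3.6.** *The following problems, with independent edges and numbers in binary, are PSPACE-complete.*

1. *CTP with sensing on disjoint path graphs, where all sensing actions but one are too expensive ever to be used.*
2. *Basic CTP on a disjoint path graph with one additional edge joining two of the paths.*

**Proof outline.** We replace the gadget of Theorem 3.1. The rest of that proof uses only (3.3) and the independence of the gadget from the side paths.

**Proof.** *Part 1.* Let each of $A$ and $B$ have a sure edge of weight $1$ followed by an edge of weight $0$. The latter edges, $e_A$ and $e_B$, are blocked independently with probabilities $2\eta$ and $1/2$. Sensing $e_B$ from the middle vertex of $A$ costs $(F_0-1)/2$. Every other sensing action costs $4$, which is more than returning to $s$ and taking the default path.

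Trying $B$ unsensed is never useful. It costs at least $3/2$ before $A$ is tried, and at least $\frac32+\frac12F'>F'$ after $A$ fails. A second trip along $A$ costs $2$ and is also useless.

If $e_B$ is known to be open, the remaining cost from $s$ is $1$, because an attempt on a side path costs more than its success probability. So the agent tries $A$, and on failure chooses whether to sense. This gives

$$\varphi(F)=1+2\eta\Bigl(1+\min\bigl(F,\tfrac{F_0-1}2+\tfrac12+\tfrac F2\bigr)\Bigr).$$

This is (3.3) with $\kappa_0=1+2\eta+\eta F_0$ and $\kappa_1=\eta$.

*Part 2.* Write the default path as $s,v,t$, with weights $2$ and $0$. Add a path $s,u,t$, where $su$ is sure with weight $1$, and $ut$ has weight $0$ and is blocked with probability $\eta$. The crossing edge $uv$ is sure and has weight $1+F_0$.

If $ut$ is blocked, the agent either crosses to $v$, or returns to $s$ and has no further use for $u$. Thus $\varphi(F)=1+\eta\min(1+F_0,1+F)$. This is (3.3) with $\kappa_1=0$. ∎

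## 3.3 CTP-PAIR-DEP

**Theorem 3.7.** *Approximating $C^*$ in CTP-PAIR-DEP within any constant factor is NP-hard. No polynomial-time policy has a constant ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Proof outline.** By reduction from Label Cover. A path of many nearly sure edges is worth trying only when enough of those edges are known to be open. The agent learns about them from copies on dead-end paths. Each edge needs only one copy, and the path still acts as a threshold gate. We show that satisfying many such thresholds cheaply is hard.

**Proof.** We again begin with an intermediate problem.

**Definition 3.8.** An instance of *Threshold Cover* has *items* $i$ with positive costs $c_i$, and *demands* $\tau$ with nonnegative integer coefficients $\alpha_{\tau i}$ satisfying $\sum_i\alpha_{\tau i}\le D$. It also has integers $1\le\theta\le D$, $R\ge100$ and $K\ge1$, where $K$ is at most the number of demands. The task is to distinguish two cases.

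- **Yes:** for some item set $S$ of cost at most $1$, at least $K$ demands have $\sum_{i\in S}\alpha_{\tau i}\ge\theta$.
- **No:** for every vector $z$ with entries in $[0,1]$ and $\sum_ic_iz_i\le2R$, at most $K/R$ demands are *active*, meaning that $\sum_i\alpha_{\tau i}z_i\ge\theta-\frac12$.

**Lemma 3.9.** *For each fixed $R\ge100$ there is a fixed $D$ for which Threshold Cover is NP-hard.*

*Proof.* Let $T=120R^3$, and apply Fact 2.3 with $\gamma=1/(12RT^2)$. Set $q=|\Sigma_2|$, $d=3Rq^3$ and $r=|\Sigma_1|^d$. The items are:

- the pairs $(v,b)\in V\times\Sigma_2$, each of cost $1/(2|V|)$;
- the pairs $(\mathbf u,\mathbf a)\in U^d\times\Sigma_1^d$, each of cost $1/(2|U|^d)$.

A *triple* $(\mathbf u,j,v)$ consists of $\mathbf u\in U^d$, an index $j\le d$ and a neighbor $v$ of $u_j$. Let $K$ be the number of triples.

There is a demand for each triple and each $b\in\Sigma_2$. It has coefficient $2r$ on $(v,b)$, and coefficient $1$ on each $(\mathbf u,\mathbf a)$ with $\pi_{u_jv}(a_j)=b$. Set $D=3r$ and $\theta=2r+1$.

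A satisfying labeling, applied coordinatewise to the tuples, selects items of total cost $1$. It meets one demand for each triple, so we are in the Yes case.

Now suppose that every labeling satisfies at most a $\gamma$ fraction of the edges, and let $z$ have cost at most $2R$. Put

$$f(\mathbf u)=\sum_{\mathbf a}z_{\mathbf u,\mathbf a},\qquad g(v)=\sum_bz_{v,b}.$$

For a uniform triple, $\mathbb Ef\le4R$ and $\mathbb Eg\le4R$. Let $X\le q$ be the number of its active demands. We must show that $\mathbb EX\le1/R$.

If the demand for $b$ is active, then $z_{v,b}\ge\frac12$, and the items with coefficient $1$ have total $z$-value at least $\frac12$. Hence $X\le2\min(f,g)$. We split the triples into three groups.

1. *Triples with $f,g\le T$.* Label each $\mathbf u$ and each $v$ independently, with probabilities proportional to $z$ (arbitrarily if the total is zero). Such a triple satisfies $\pi_{u_jv}(a_j)=b$ with probability at least $X/(4T^2)$. But any labeling satisfies at most a $\gamma$ fraction of the triples, since fixing $j$ and the other coordinates of $\mathbf u$ leaves a labeling of the original instance. This group contributes at most $4T^2\gamma$ to $\mathbb EX$.
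2. *Other triples with $\mathbb E[g\mid\mathbf u]>5R$.* This conditional expectation is an average of $d$ independent variables in $[0,q]$, with mean at most $4R$. By Chebyshev's inequality the group has probability at most $q^2/d$. It contributes at most $q^3/d$.
3. *All remaining triples.* Here $X\le2fg/T$ and $\mathbb E[g\mid\mathbf u]\le5R$. The contribution is at most $40R^2/T$.

Each contribution is at most $1/(3R)$. ∎

**Lemma 3.10.** *For fixed $D$, a Threshold Cover instance can be converted into a CTP-PAIR-DEP instance in time polynomial in its size and $R$. Yes instances give $C^*\le10\lceil\ln R\rceil$, and No instances give $C^*\ge R/2$.*

*Proof.* Let $n$ be the largest of $R$, $D$, the number of items and the number of demands. Set $L=\lceil\ln R\rceil$ and $\beta=n^{-50D}$. Let $M$ be the least even integer for which $\delta:=(1-\beta)^{M/2}\le n^{-6}$. Then $\delta\ge n^{-7}$ and $M\le n/\beta$. Set

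$$J=\Bigl\lceil\frac{L}{K\delta^{2D}}\Bigr\rceil\le n^{14D+1},\qquad \omega=J\delta^{2D}\in\Bigl[\frac LK,\frac{2L}K\Bigr],\qquad A=\delta^{2(D-\theta)}.$$

The graph has three kinds of paths.

- There is a sure default path, consisting of one edge of weight $R$.
- Each demand has $J$ *routes*. A route starts with a sure edge of weight $A$. It continues with $DM$ edges of weight $0$, each blocked independently with probability $\beta$.
- Each item $i$ has $M$ *sensors*. A sensor starts with a sure edge of weight $c_i/(2M)$, continues with edges of weight $0$ called *copies*, and ends with an edge that is always blocked.

For every route of demand $\tau$, every sensor of item $i$ carries copies of $\alpha_{\tau i}$ of the route's uncertain edges. A copy always has the same state as its original. Since $\sum_i\alpha_{\tau i}M\le DM$, we can arrange that no edge is copied twice. The result is a CTP-PAIR-DEP instance of polynomial size.

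*Yes case.* Fix $K$ demands met by $S$. The agent walks along every sensor of every item in $S$ up to its first blocked edge, at total cost at most $1$. It then tries each route of the $K$ demands for which it saw no blocked copy. If all of these fail, it takes the default path.

A sensor has at most $n^{14D+3}$ copies. So the probability that some sensor has two blocked copies is at most

$$nM\,(n^{14D+3}\beta)^2\le n^{-14D}\le\delta^{2\theta}.$$

Outside this event, the agent sees every blocked copy on the sensors it visits. Those sensors copy at least $\theta M$ edges of each relevant route. Hence a given route is tried with probability at most $2\delta^{2\theta}$.

The attempts therefore have expected cost at most $2A\cdot KJ\cdot2\delta^{2\theta}=4K\omega\le8L$. No open route is discarded, so the default path is used with probability at most $e^{-K\omega}\le1/R$. The total expected cost is at most $2+8L\le10L$.

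*No case.* Fix a policy, and halt it just before a move that would bring its cost to $R$ or more. It can reach $t$ only through an open route.

Say that a path is *entered* when the agent decides to traverse its first edge, before anything new is observed. At most $R/A$ routes are entered. Let $z_i$ be the fraction of the sensors of item $i$ entered so far. Then $\sum_ic_iz_i\le2R$, so at most $K/R$ demands ever become active.

*Freeze* a route when it is entered or when its demand becomes active, whichever happens first. For a route $P$, let $p_P$ be the conditional probability that it is open at that time, or at the end of the run if it is never frozen. At that point fewer than $(\theta-\frac12)M$ of its edges have been revealed. Thus

$$0\le p_P\le A\delta\le\delta,\qquad \mathbb E\,p_P=\delta^{2D}.$$

Each observation concerns a single route, and different routes are independent. The stopped martingales that end in the values $p_P$ therefore never change at the same time. It follows that the $p_P$ are uncorrelated. Their sum $Z_\tau$ over the routes of a demand $\tau$ has mean $\omega$ and variance at most $\delta\omega$.

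The expected number of open routes frozen by entry is at most $(R/A)\cdot A\delta=R\delta$. The expected number of open routes frozen by activation is at most

$$\mathbb E\sum_{\tau\text{ active}}Z_\tau\le\frac KR\,\omega+\sum_\tau\mathbb E|Z_\tau-\omega|\le\frac{2L}R+n\sqrt{\delta\omega}.$$

These two bounds sum to less than $1/2$. So every policy pays at least $R$ with probability at least $1/2$. ∎

Since $R/\ln R$ is unbounded, the two lemmas prove the first claim of the theorem.

For the second claim, suppose that a polynomial-time policy has a constant ratio, and take $R$ large. By Markov's inequality, on Yes instances it pays less than $R$ with probability at least $3/4$. On No instances this probability is at most $1/2$. Simulating the policy on sampled edge states distinguishes the two cases. ∎

A stronger assumption gives a much larger gap. *Almost-ETH* states that, for every $\gamma>0$, 3SAT on $n$ variables cannot be solved in time $O(2^{n^{1-\gamma}})$.

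**Corollary 3.11.** *Assume Almost-ETH. For every $\epsilon\in(0,1)$, no polynomial-time algorithm approximates $C^*$ within $2^{(\log N)^{1-\epsilon}}$ on CTP-PAIR-DEP instances of size $N$.*

*Proof.* Let $\epsilon'\in(0,\epsilon)$ and $\rho=2^{-(\log n)^{1-\epsilon'}}$. Manurangsi [12, Theorem 1] shows that, under Almost-ETH, no polynomial-time algorithm distinguishes $n$-vertex graphs with a $k$-clique from those in which every $k$ vertices span at most $\rho\binom k2$ edges.

Take the vertices as items of cost $1/k$. Take the edges as demands, with coefficient $1$ on each endpoint. Set $D=\theta=2$, $K=\binom k2$ and $R=\lfloor(32\rho)^{-1/3}\rfloor$.

A clique gives the Yes case. In the other case, both endpoints of an active edge have $z$-value at least $1/2$. There are at most $4Rk$ such vertices, and by averaging they span at most $8\rho R^2k^2\le K/R$ edges. Lemma 3.10 now gives a gap of $2^{\Omega((\log n)^{1-\epsilon'})}$, with $N$ polynomial in $n$. ∎

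# 4 Approximating Dep-CTP

## 4.1 The Info-Greedy Algorithm

Let path $i$ have vertices $s=v_{i,0},\dots,v_{i,k_i}=t$, and let $X_i$ be the number of consecutive open edges at its start. In this chapter we assume that the $X_i$ are independent given a hidden variable $W$ with $m$ values. The law of $W$, and the law of each $X_i$ given $W$, are supplied as tables.

The *probe* $(i,j)$, for $0\le j\le k_i$, walks to $v_{i,\min(j,X_i)}$ and returns to $s$ unless that vertex is $t$. Its *outcome* is $\min(X_i,j+1)$.

Between visits to $s$, the agent learns only how far its current path is open. So every deterministic policy can be written as an adaptive sequence of probes, with no increase in cost. The observations at $s$ are the free probes $(i,0)$. After any history $h$ of probe outcomes, the $X_i$ are still independent given $W$.

Conditional on $h$, let $c(a)$ be the expected cost of a probe $a$, and define its *gain* as

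$$G(a)=\Pr[a\text{ reaches }t]+I(W;\text{outcome of }a).$$

Here $I$ is mutual information, with natural logarithms. Let $\rho(h)$ be the largest ratio $G(a)/c(a)$ among probes of positive gain. It is infinite if one of these probes is free.

**Algorithm 4.1 (Info-Greedy).** Repeat until $t$ is reached:

1. Compute the posterior tables for the current history $h$.
2. Perform a probe of positive gain whose ratio is at least $\frac{24}{25}\rho(h)$.

The sure path always has positive gain. A probe of positive gain either reaches $t$ or sees an edge that no earlier probe saw. So the number of probes is at most one more than the number of edges.

Whether a mutual information is zero can be tested exactly. By Pinsker's inequality, a nonzero one is at least $2^{-\mathrm{poly}}$. Polynomially many bits of precision therefore suffice in step 2, and Info-Greedy is a polynomial-time policy.

## 4.2 Approximation Ratio

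**Theorem 4.2.** *On disjoint path graphs whose paths are independent given an $m$-valued hidden variable, Info-Greedy has expected cost at most $200(1+\ln m)\,C^*$.*

**Proof outline.** If no probe gives information cheaply, the paths behave almost independently under a limited budget. If no probe gives success cheaply either, then no policy is likely to finish within that budget. This bounds the price that Info-Greedy pays per unit of gain, and only $1+\ln m$ units are available.

**Proof.** The main step is the following lemma.

**Lemma 4.3.** *Let $C$ be the cost of any deterministic policy, run from the beginning. For every history $h$ and every $b>0$,*

$$\Pr[C\le b\mid h]\le48\,\rho(h)\,b.$$

*Proof.* Condition throughout on $h$, and assume that $\rho(h)$ is finite. Truncate the policy as follows. It stops once its cost exceeds $b$. A probe whose destination is farther than the remaining budget is shortened to the last vertex within that budget, and the policy stops if this probe finds no blocked edge. It also stops on histories where it is undefined.

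The truncated policy always costs at most $2b$, and it reaches $t$ whenever $C\le b$.

Let $P_i$ be the law of $X_i$, and let $P_{i,w}$ be its law given $W=w$. We compare $P_w=\prod_iP_{i,w}$ with $Q=\prod_iP_i$.

*Step 1: one probe per path.* Let $a_i$ be the deepest probe that the truncated policy would make on path $i$ if $X_i$ were replaced by $k_i$. If there is none, let $a_i$ be a null probe, with no cost or gain. The probe $a_i$ depends only on the other paths, so under $Q$ it is independent of $X_i$.

The real and modified runs agree until a blocked edge on path $i$ is seen. It follows that the real run:

- learns exactly the outcome of $a_i$ about $X_i$;
- spends at least the cost of $a_i$ on path $i$;
- reaches $t$ through path $i$ only if $a_i$ does.

Write $I(a)$ for the information term of $G(a)$. Then

$$Q(\text{reach }t)+\sum_i\mathbb E_Q\,I(a_i)\le\rho(h)\sum_i\mathbb E_Q\,c(a_i)\le2\rho(h)b.\tag{4.1}$$

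*Step 2: likelihood ratios.* Fix $w$ of positive probability. After $r$ probes, let $E_i(r)$ be the set of values of $X_i$ consistent with the outcomes. Define

$$A_i(r)=\sqrt{\frac{P_{i,w}(E_i(r))}{P_i(E_i(r))}},\qquad A(r)=\prod_iA_i(r).$$

Under $Q$, the processes $A_i^2$ and $A^2$ are martingales of mean $1$, and each $A_i$ is a supermartingale. Let $T$ be the total number of probes, and put $H_w=\sum_i(1-\mathbb E_QA_i(T))$.

For any distributions $p$ and $p'$, Jensen's inequality gives $1-\sum_o\sqrt{p(o)p'(o)}\le\frac12\mathrm{KL}(p\|p')$. Apply this to the outcome of $a_i$, with the other paths fixed, and average over $w$. We obtain

$$\sum_w\Pr[W=w]\,H_w\le\frac12\sum_i\mathbb E_Q\,I(a_i).\tag{4.2}$$

*Step 3: change of measure.* An *alarm* occurs when $A>2$ or some $A_i<1/2$. Let $\tau$ be the time of the first alarm, or $T$ if there is none.

A probe changes only one factor $A_i$. Before time $\tau$, the product of the other factors is at most $4$. Summing the expected decreases gives

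$$1-\mathbb E_QA(\tau)\le4\sum_i\bigl(1-\mathbb E_QA_i(\tau)\bigr)\le4H_w.$$

Since the squares have mean $1$,

$$\mathbb E_Q(A(\tau)-1)^2\le8H_w,\qquad\sum_i\mathbb E_Q(A_i(\tau)-1)^2\le2H_w.$$

By Markov's inequality, an alarm has $Q$-probability at most $16H_w$.

Let $\mathcal E$ be the event that an alarm occurs or $t$ is reached. It is determined at time $\tau$. Using $A^2\le2+2(A-1)^2$, we get

$$P_w(\text{reach }t)\le P_w(\mathcal E)=\mathbb E_Q\bigl[A(\tau)^2\mathbf 1_{\mathcal E}\bigr]\le2Q(\text{reach }t)+48H_w.$$

Averaging over $w$ and applying (4.2) and (4.1) proves the lemma. ∎

Now let $C$ be the cost of an optimal policy. Let $h_r$ be the history of Info-Greedy before its $r$-th probe, let $G_r$ be the gain of that probe, and set $b_r=1/(96\rho(h_r))$. The probe has conditional expected cost at most $100\,G_rb_r$. So the expected cost of Info-Greedy is at most

$$100\int_0^\infty\mathbb E\sum_rG_r\mathbf 1[b_r>b]\;db.\tag{4.3}$$

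Fix $b$, and consider the first $r$, if any, with $b_r>b$. By Lemma 4.3, $\Pr[C>b\mid h_r]\ge1/2$. Hence such an $r$ exists with probability at most $2\Pr[C>b]$.

From that time on, the expected sum of the success probabilities is at most $1$. By the chain rule, the expected sum of the information terms is at most $\ln m$. The integrand in (4.3) is therefore at most $2(1+\ln m)\Pr[C>b]$. Integrating proves the theorem. ∎

## 4.3 The Classification

**Proof of Theorem 1.1.** Case 1 is proved in [2].

If some graph in $\mathcal C$ has an edge, the closure assumptions show that $\mathcal C$ allows every CTP-ARC-DEP instance. Theorem 3.1 then gives PSPACE-completeness in cases 2 and 3. If matchings in $\mathcal C$ are unbounded, then $\mathcal C$ also allows every CTP-PAIR-DEP instance, and Theorem 3.7 completes case 3.

In case 2, find a maximal matching of the dependency graph. Let $W$ be the joint state of its endpoints, so that $m\le4^\nu$. These endpoints form a vertex cover.

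The variables of each probability table form a clique, so at most one of them lies outside the cover. Given $W$, the joint distribution therefore factors into functions of single variables. The edges are conditionally independent, and the tables required in Section 4.1 can be computed in polynomial time.

Theorem 4.2 now gives the ratio $200(1+\nu\ln4)\le500\nu$. ∎

# 5 Summary

## 5.1 Contributions

We classified Dep-CTP on disjoint path graphs for all subgraph-closed classes of dependency graphs.

- Exact planning becomes PSPACE-complete at the first dependency. With independent edges, the same happens at the first sensing action or the first crossing edge.
- Mutually independent pairs of edges already make constant-factor approximation NP-hard.
- Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a class admits a polynomial-time policy of constant ratio exactly when its matching number is bounded.

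## 5.2 Future Work

Theorems 3.1 and 3.6 use exponentially small weights and probabilities, so they do not exclude an approximation scheme. We have not determined whether the ratio in case 2 of Theorem 1.1 can be reduced to $1+\epsilon$. It would also be useful to classify restrictions that involve the roads and the Bayesian network together, such as bounded treewidth of their combined graph.

# Bibliography

[1] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45, 1998.

[2] Z. Bnaya, A. Felner and S. E. Shimony. Canadian traveler problem with remote sensing. *IJCAI*, 2009.

[3] S. Chawla, E. Gergatsouli, J. McMahan and C. Tzamos. Approximating Pandora's box with correlations. *APPROX*, 2023. arXiv:2108.12976.

[4] B. C. Dean, M. X. Goemans and J. Vondrák. Approximating the stochastic knapsack problem: the benefit of adaptivity. *FOCS*, 2004.

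[5] J. Fearnley and M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. *ICALP*, 2013. arXiv:1302.3109.

[6] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM* 45, 1998.

[7] D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[8] D. Fried, S. E. Shimony, A. Benbassat and C. Wenner. Complexity of Canadian traveler problem variants. *Theoretical Computer Science* 487, 2013. arXiv:1207.4710.

[10] T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. *RANDOM*, 2009.

[12] P. Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating densest k-subgraph. arXiv:1611.05991, version of October 2026.

[13] D. Moshkovitz. Parallel repetition from fortification. *FOCS*, 2014.

[14] C. H. Papadimitriou and M. Yannakakis. Shortest paths without a map. *Theoretical Computer Science* 84, 1991.

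[15] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing* 27, 1998.

[16] D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research* 66, 2018.

[17] S. Travers. The complexity of membership problems for circuits over sets of integers. *Theoretical Computer Science* 369, 2006.

[18] D. Zarchy. *Theoretical and Experimental Analysis of the Canadian Traveler Problem.* M.Sc. thesis, Ben-Gurion University of the Negev. arXiv:1702.07001.
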